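# Optimal PAC-Bayesian Reconstruction Rates for Time Series Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational autoencoders with Markovian encoders are standard models for time series. Hashimoto-Cullen et al. (2026) bounded their reconstruction gap under mixing and Lipschitz assumptions. That bound contains an average distance between trajectories, which does not vanish with the sample size $n$, and a Kullback-Leibler term, which typically grows with the length $T$. We remove both. If each transition reads an observation of dimension $d$, the gap is at most of order $n^{-1/2}$ for $d<2$, $n^{-1/2}\log^{3/2}n$ for $d=2$, and $(\log n/n)^{1/d}$ for $d>2$. This holds uniformly over the length, the latent space and the encoder, and for Lipschitz losses also over the decoder. All three rates are optimal, logarithms included, for every $T$. The proof represents the encoder exactly as a mixture of small deterministic automata and places a prior on their transition tables. With shared parameters and geometrically mixing data, $n$ can be replaced by $nT$ up to a logarithm.

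## 1 Introduction

A sequential variational autoencoder (VAE) maps a time series to a random latent trajectory, from which a decoder reconstructs the series. Both maps are fitted to data, so one needs to know how far the reconstruction error on a new series can exceed the training error. For long series, the answer should not deteriorate with the length.

Hashimoto-Cullen et al. (2026) study this question for encoders that are backward Markov chains with strongly mixing, Lipschitz kernels. They extend the analysis of static VAEs by Mbacke et al. (2023). Both works compare the encoding of a new observation with that of every training observation. The cost is the average distance between data points, which stays of constant order however large the sample is.

Covering the space of trajectories does not repair this efficiently. A latent variable depends on many observations, with geometrically decreasing weights. On sequence spaces with such weights, empirical averages of Lipschitz functions converge more slowly than any power of $n$ (see Lei, 2020, for the Hilbert case). We show that mixing Markovian encoders form a much smaller class: their worst-case rate is that of a single time step.

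**Our contributions are as follows.**

- We prove a reconstruction bound that vanishes with $n$, uniformly in $T$, and involves no parameter count (Proposition 2 and Corollary 3). It covers jointly trained decoders and Gaussian encoders, both of which lie outside the main result of Hashimoto-Cullen et al. (2026).
- We show that its rates are optimal for every $T$ (Proposition 4), and that neither side of the mixing assumption can be dropped (Proposition 5).
- With shared parameters and mixing data, we show that the gap also vanishes as $T$ grows, even from one trajectory (Proposition 6).

**Outline.** Section 2 gives the setting and reviews earlier work. Section 3 states and discusses the results, and Section 4 concludes. The longer proofs are in Appendix A.

## 2 Background and Related Works

For a signed measure $m$, let $\|m\|_1=\sup_{\|f\|_\infty\le1}|m(f)|$. All densities and losses are jointly measurable. Suprema over parameters are assumed measurable, as they are for countable parameter sets.

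**Variational Autoencoders.** We observe independent trajectories $x^1,\dots,x^n$ with law $\mathcal D$ on a set $\mathsf X$ of sequences $x=x_{1:T}$. Write $Pf=\mathbb E_{\mathcal D}f$ and $P_nf=n^{-1}\sum_if(x^i)$. The latent variables lie in a measurable space $\mathsf Z$, and the encoder has the backward factorisation
$$
q_\phi(\mathrm dz_{1:T}\mid x)=\prod_{s=1}^Tq^\phi_{s,x}(z_{s+1},\mathrm dz_s),
$$
where the terminal law $q^\phi_{T,x}$ ignores its first argument. A decoder $\theta$ defines losses $\ell_{\theta,k}(z_k,x)$. For $\psi=(\phi,\theta)$, set
$$
F_k^\psi(x)=\mathbb E_{q_\phi(\cdot\mid x)}[\ell_{\theta,k}(z_k,x)],\qquad F^\psi=\frac1T\sum_{k=1}^TF^\psi_k .
$$
The risk is $PF^\psi$ and the empirical risk is $P_nF^\psi$. We study
$$
G=\sup_\psi\,(P-P_n)F^\psi ,
$$
which bounds the gap of any training procedure.

**PAC-Bayes Bounds.** The closest result is Proposition 3 of Hashimoto-Cullen et al. (2026). It assumes a fixed decoder, losses bounded by $M$, the Lipschitz condition H2 below, and transition densities in $[\underline\sigma,\overline\sigma]$. With $\rho=1-\underline\sigma/\overline\sigma$, a prior $p$ and $\lambda>0$, it gives, with probability at least $1-\eta$,
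$$
(P-P_n)F^\psi\le\frac{\sum_i\mathrm{KL}(q_\phi(\cdot\mid x^i)\|p)+\log(1/\eta)}{\lambda}+\frac{\lambda M^2}{8n}+\frac{CM}{nT(1-\rho)}\sum_{i,s}\mathbb E_{\mathcal D}\,\mathrm d_s(x,x^i).\tag{1}
$$
The last term has a positive limit for non-degenerate data. If the encoder spends $\mathsf k$ nats per time step, the other terms sum to at least $M\sqrt{\mathsf kT/2}$ for every $\lambda$.

For static VAEs, Chérief-Abdellatif et al. (2022) place posteriors on network weights. Futami and Fujisawa (2025) and Chen et al. (2025) give information-theoretic bounds. These works do not address uniformity in the length.

**Bounds for sequential models.** Gassiat and Le Corff (2024) prove an oracle inequality for the variational risk of state space models. With $d_*$ parameters, its remainder is of order $d_*T^3/n$ up to logarithms. Fathollah Pour and Ashtiani (2023) show that noisy recurrent networks with $W$ weights have sample complexity $\widetilde O(W\log T)$. Rácz et al. (2024) obtain length-independent bounds for stable deep state space architectures, and Balle and Mohri (2018) treat weighted automata over finite alphabets. Both use norm constraints. Our kernels have no prescribed parametric form.

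**Origin of the tools.** Rejection sampling from a shared stream is the correlated sampling method of Broder (1997), Kleinberg and Tardos (2002) and Holenstein (2007). Describing a sample by its accepted index is the idea behind channel simulation (Harsha et al., 2010). We combine these with the splitting of Nummelin (1978) and with PAC-Bayesian chaining (Audibert and Bousquet, 2007). The principle that noise reduces an analogue recurrent system to a finite automaton appears, for language recognition, in Maass and Orponen (1998).

## 3 PAC-Bayesian Rates for Reconstructing Time Series

We start from a variant of a standard PAC-Bayesian inequality, in which the prior and all posteriors share a random seed.

**Proposition 1.** *Let $\omega$ be a random variable independent of the sample. Let $\mathcal T$ be a finite set with positive weights $p(\tau)$ of total mass at most one, and let $g(\omega,\tau,x)$ be bounded. For each $\psi$, let $\tau_\psi(\omega)\in\mathcal T$ and $f_\psi(x)=\mathbb E_\omega\, g(\omega,\tau_\psi(\omega),x)$. Suppose that, for all $\psi$ and $x$,*
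$$
\mathbb E_\omega\, g(\omega,\tau_\psi(\omega),x)^2\le v,\qquad\mathbb E_\omega\log\frac1{p(\tau_\psi(\omega))}\le\Lambda .
$$
*Then $\mathbb E\sup_\psi(P-P_n)f_\psi\le\sqrt{8v\Lambda/n}$.*

*Proof.* See Appendix A.1. ∎

The second condition bounds the KL divergence of the law of $(\omega,\tau_\psi)$ from $\mathrm{Law}(\omega)\otimes p$. Below, $\tau_\psi$ is a transition table that serves all inputs at once. Its divergence is therefore paid once, whereas (1) pays one divergence per observation.

**Upper bound for Markovian encoders.** The following assumptions hold for all parameters, all $1\le s,k\le T$, all $x,x'\in\mathsf X$ and all $z\in\mathsf Z$.

**H1.** There are probability measures $\mu,\nu$ on $\mathsf Z$ and constants $a\in(0,1)$, $\sigma\ge1$ such that $a\mu\le q^\phi_{s,x}(z,\cdot)\le\sigma\nu$.

**H2.** There are $C>0$ and nonnegative functions $\mathrm d_s$ such that $\|q^\phi_{s,x}(z,\cdot)-q^\phi_{s,x'}(z,\cdot)\|_1\le C\,\mathrm d_s(x,x')$.

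**H3.** The losses take values in $[0,M]$, and one of the following holds.

- (i) The decoder is fixed. We then put $\mathcal S=\{1,\dots,T\}$.
- (ii) The decoder ranges over an arbitrary set, and $|\ell_{\theta,k}(z,x)-\ell_{\theta,k}(z,x')|\le\frac{CM}2\mathrm d_{T+k}(x,x')$ for some functions $\mathrm d_{T+k}$. We then put $\mathcal S=\{1,\dots,2T\}$.

The density bounds behind (1) give the inequalities in H1 with $\mu=\nu$ the normalised reference measure, $a=1-\rho$ and $\sigma=1/(1-\rho)$. The version with two measures follows Gassiat and Le Corff (2024). Like them, we impose it on the terminal law too. The cost of not doing so is given after Proposition 2.

The bound is expressed through codebooks chosen independently of the sample. Fix $J\ge0$, sizes $K_0,\dots,K_J$, and radii $\varepsilon_0=1$ and $\varepsilon_1,\dots,\varepsilon_J\in(0,1]$. For each $s\in\mathcal S$, choose:

- sets $\mathcal C_{s,j}\subset\mathsf X$ with $|\mathcal C_{s,j}|\le K_j$, for $0\le j\le J$;
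- for each $j\ge1$ and $c\in\mathcal C_{s,j}$, a parent $c^-\in\mathcal C_{s,j-1}$ with $C\,\mathrm d_s(c,c^-)\le\varepsilon_j$;
- a measurable map $\pi_s:\mathsf X\to\mathcal C_{s,J}$.

Each codebook has to resolve only one $\mathrm d_s$, which typically involves a single observation. Define
$$
B=1+\Big\lceil2\sigma\log\frac4a\Big\rceil,\qquad Q=\frac1T\sum_{s\in\mathcal S}\mathbb E_{\mathcal D}\,\mathrm d_s(x,\pi_sx),\qquad\Lambda_j=\sum_{h=0}^jK_h\varepsilon_h\log\frac{eB}{\varepsilon_h}.
$$

**Proposition 2 (main result).** *Assume H1–H3. For all $n,T\ge1$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$
G\le\frac{CM}a\,Q+\frac{23M}a\sqrt{\frac Bn}\,\sum_{j=0}^J\sqrt{\varepsilon_j\Lambda_j}+M\sqrt{\frac{\log(1/\eta)}{2n}}.\tag{2}
$$
*The first two terms also bound $\mathbb EG$.*

*Proof.* See Appendix A.2. ∎

*Comparison with (1).* Take a fixed decoder, $a=1-\rho$, $J=0$ and $K_0=1$. Then $Q$ can be made arbitrarily close to $T^{-1}\sum_s\inf_c\mathbb E_{\mathcal D}\mathrm d_s(x,c)$. With this value, the first term of (2) is at most the last term of (1), for every sample. The rest of (2) is $O(n^{-1/2})$ uniformly in $T$, so one codeword already removes the KL term.

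With $K_0$ codewords the bound is of order $Q+\sqrt{K_0/n}$. Letting $K_0$ grow slowly removes the distance term as well. This applies, for example, when $\mathrm d_s=\|x_s-x_s'\|$ and the observations have uniformly bounded second moments.

Hashimoto-Cullen et al. state their mixing hypothesis for the transitions only. If the terminal law is unrestricted in their setting, replacing it by $\nu$ changes $F^\psi$ by at most $MT^{-1}\sum_k(1-a)^{T-k}\le M/(aT)$. Then (2) holds with the additional term $2M/(aT)$.

*Convergence rates.* Explicit rates follow from a condition on the dimension of one time step.

**H4.** Each $\mathrm d_s$, $s\in\mathcal S$, is a pseudo-metric. There are $A\ge1$ and $d>0$ such that, for all $\varepsilon\in(0,1]$, the space $(\mathsf X,C\mathrm d_s)$ has an $\varepsilon$-net with at most $(A/\varepsilon)^d$ points.

Set
$$
r_d(n)=\begin{cases}n^{-1/2},&d<2,\\ n^{-1/2}\log^{3/2}(en),&d=2,\\ (\log(en)/n)^{1/d},&d>2.\end{cases}
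$$

**Corollary 3.** *Assume H1–H4. Let $\kappa=c_dMa^{-1}A^{\max(d,2)/2}\sqrt{B\log(eB)}$, where $c_d$ is a suitable constant depending only on $d$. Then $\mathbb EG\le\kappa\,r_d(n)$ and, with probability at least $1-\eta$,*
$$
G\le\kappa\,r_d(n)+M\sqrt{\frac{\log(1/\eta)}{2n}}.
$$

*Proof.* Replacing $d$ by $\max(d,3/2)$ preserves H4 and $r_d$, so assume $d\ge3/2$. Let $\mathcal C_{s,j}$ be a $2^{-j}$-net, and define parents and $\pi_s$ by nearest points. We may take $K_j=(A2^j)^d$, and $\varepsilon_j=2^{1-j}$ for $j\ge1$. Then $CQ\le2^{1-J}$. Since $\log(eB/\varepsilon_h)\le(1+h)\log(eB)$, summing a geometric series gives
$$
\varepsilon_j\Lambda_j\le14A^d\log(eB)\,(1+j)\,2^{(d-2)j}.
$$
It remains to bound
$$
2^{-J}+n^{-1/2}\sum_{j=0}^J\sqrt{1+j}\;2^{(d/2-1)j}.
$$
Take $J=\lceil\frac12\log_2n\rceil$ if $d\le2$, and $J=\lceil\frac1d\log_2(n/\log(en))\rceil$ if $d>2$. In the three cases the sum is respectively $O_d(1)$, $O((1+J)^{3/2})$ and $O_d(\sqrt{1+J}\,2^{(d/2-1)J})$. Each gives $O_d(r_d(n))$. ∎

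**Application to Gaussian recurrent encoders.** Suppose the observations lie in a ball of $\mathbb R^d$. Let $q^\phi_{s,x}(z,\cdot)=\mathcal N(m^\phi_s(z,x_s),\varsigma^2I)$, with means that are uniformly bounded and $K$-Lipschitz in $x_s$.

The lower envelope of these densities is positive and the upper envelope is integrable, so H1 holds, as noted by Gassiat and Le Corff (2024). Pinsker's inequality gives H2 with $C=K/\varsigma$ and $\mathrm d_s=\|x_s-x'_s\|$. For any uniformly bounded family of decoders, the loss $\|x_k-g_\theta(z_k)\|^2$ satisfies H3(ii) with $\mathrm d_{T+k}$ proportional to $\|x_k-x_k'\|$.

Corollary 3 thus applies to joint training. No regularity in the latent variable is required of either network.

**Optimality.** The rates cannot be improved, even for mean-field encoders.

**Proposition 4.** *Fix $d,C,M>0$, $a\in(0,1)$ and $\sigma>1$. There are $A,c,n_0>0$ with the following property. For all $n\ge n_0$ and $T\ge1$, some model satisfying H1–H4, with a fixed decoder and a finite latent space, has*
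$$
\mathbb EG\ge c\,r_d(n).
$$
*For integer $d\ge3$, one can take $x_s\in[0,1]^d$ and $\mathrm d_s=\|x_s-x_s'\|$.*

*Proof.* See Appendix A.3. ∎

In these models $\mathrm{KL}(q_\phi(\cdot\mid x)\|\nu^{\otimes T})\le T\log\sigma$. Since $\sigma>1$ is arbitrary, no fixed positive KL budget per time step improves the rate.

Next, let $\mathcal D$ be uniform on $\{0,1\}^T$, with $\mathrm d_s=|x_s-x_s'|$ and $C=2$. Under H1–H3, Corollary 3 gives the rate $n^{-1/2}$. Both inequalities in H1 are needed for this.

**Proposition 5.** *In this setting, let $u=\lceil\log_2(2n)\rceil$ and $T\ge2nu$. There are models satisfying H2 and H3(i) such that, for every sample:*

1. *the lower bound of H1 holds with any prescribed $a\in(0,1)$, and $G\ge\frac M4(1-a)^2\,n^{-\log_2(1/(1-a))}$;*
2. *the upper bound of H1 holds with $\sigma=3$, and $G\ge M/4$.*

*Proof.* See Appendix A.4. ∎

The exponent in the first part tends to zero with $a$. Hence Corollary 3 cannot follow from forgetting and Lipschitz continuity alone, which are the two properties of the encoder used to prove (1).

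**Bounds for shared parameters.** So far, each time step could have its own kernel and decoder. When these are shared, length helps.

**H5.** We have $\mathsf X=\mathsf Y^T$ with $\mathsf Y$ a Borel subset of a Euclidean space, and $x$ is a segment of a stationary process with $\beta$-mixing coefficients $\beta(\cdot)$. The kernels have the form $q^\phi_{s,x}=q^\phi_{x_s}$ for $s<T$, and $\ell_{\theta,k}(z,x)=\ell_\theta(z,x_k)$. Moreover $\mathrm d_s(x,x')=\mathrm d(x_s,x'_s)$ for $s\le T$ and, under H3(ii), $\mathrm d_{T+k}(x,x')=\mathrm d'(x_k,x_k')$.

**Proposition 6.** *Assume H1–H5. For an integer $1\le w\le T/3$, let $N_w=\lfloor(T-w)/(2w)\rfloor$, so that $N_w\ge T/(6w)$. Then*
$$
\mathbb EG\le3\kappa\,r_d(nN_w)+M\beta(w)+2M(1-a)^w .
$$

*Proof.* See Appendix A.5. ∎

If $\beta$ decays geometrically, take $w$ to be a large multiple of $\log(enT)$, and use Corollary 3 when $T<3w$. This gives
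$$
\mathbb EG=O\big(r_d(\lceil nT/\log(enT)\rceil)\big),
$$
including for $n=1$. The construction of Proposition 4, with one shared kernel and $nT$ observations, gives the lower bound $c\,r_d(nT)$. The rate is therefore optimal up to a logarithmic factor.

## 4 Conclusion

Under two-sided mixing, the worst-case reconstruction gap of a Markovian VAE has the same order in $n$ as that of a single time step, and we have determined this order. Memory affects only the constant.

Some limitations remain. The losses are bounded. We do not claim that the dependence on $a$ and $\sigma$ is optimal, and the resulting constant can be very large for Gaussian encoders with small noise. The lower bounds use a specially constructed loss, and for $d=2$ a non-Euclidean distance. Smaller logarithmic factors may therefore be possible for the squared loss or in the Euclidean plane.

## A Proofs of the Results

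### A.1 Proof of Proposition 1

Let $\zeta_1,\dots,\zeta_n$ be independent uniform signs. By symmetrisation,
$$
\mathbb E\sup_\psi(P-P_n)f_\psi\le\frac2n\,\mathbb E\sup_\psi\sum_i\zeta_if_\psi(x^i).
$$
Fix the sample and $\lambda>0$, and put
$$
\Gamma=\mathbb E_\omega\sum_{\tau\in\mathcal T}p(\tau)\exp\Big\{\sum_i\Big(\lambda\zeta_i\,g(\omega,\tau,x^i)-\frac{\lambda^2}2g(\omega,\tau,x^i)^2\Big)\Big\}.
$$
Since $\cosh y\le e^{y^2/2}$, we have $\mathbb E_\zeta\Gamma\le1$, and hence $\mathbb E_\zeta\log\Gamma\le0$. Keep only the term $\tau=\tau_\psi(\omega)$ and apply Jensen's inequality in $\omega$. This gives, for all $\psi$ simultaneously,
$$
\log\Gamma\ge\lambda\sum_i\zeta_if_\psi(x^i)-\frac{\lambda^2nv}2-\Lambda .
$$
Thus $\mathbb E_\zeta\sup_\psi\sum_i\zeta_if_\psi(x^i)\le\lambda nv/2+\Lambda/\lambda$. The infimum over $\lambda$ is $\sqrt{2nv\Lambda}$. ∎

### A.2 Proof of Proposition 2

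We first construct the automata. Set
$$
m=B-1,\qquad b=a/2,\qquad t=(1-b)/\sigma,\qquad p_0=(1-t)^m .
$$
Since $t\ge1/(2\sigma)$, we have $p_0\le e^{-tm}\le a/4$. Define $\gamma$ by $(1-\gamma)(1-p_0)=1-b$. Then $\gamma=(b-p_0)/(1-p_0)\in[a/4,a/2]$.

Let $\alpha^\phi_{s,x}(z,\cdot)$ be the density of $\sigma^{-1}(q^\phi_{s,x}(z,\cdot)-b\mu)$ with respect to $\nu$. By H1 it can be taken with values in $[0,1]$. Its integral is $t$, whatever $\phi$, $s$, $x$ and $z$ are.

For $1\le s\le T$, draw independently
$$
\xi_{s,0}\sim\mu,\quad\xi_{s,1},\dots,\xi_{s,m}\sim\nu,\quad U_{s,1},\dots,U_{s,m}\sim\mathrm{Unif}[0,1],\quad R_s\sim\mathrm{Bernoulli}(\gamma).
$$
Put $R_{T+1}=1$, and let every $\xi_{T+1,i}$ be a fixed point of $\mathsf Z$. The law of these variables does not depend on $\psi$. Let $\mathcal F_{>s}$ be generated by those with time index larger than $s$.

For $i\in\{0,\dots,m\}$, define the table
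$$
\tau^\psi_s(i,x)=\min\big\{1\le l\le m:\ U_{s,l}\le\alpha^\phi_{s,x}(\xi_{s+1,i},\xi_{s,l})\big\},
$$
with value $0$ if the set is empty.

**Lemma 7.** *Assume H1 and H2.*

1. *Fix $c_1,\dots,c_T\in\mathsf X$. Going backwards from $s=T+1$, set $I_s=0$ if $R_s=1$, and $I_s=\tau^\psi_s(I_{s+1},c_s)$ otherwise. Then $z_s=\xi_{s,I_s}$ is a backward Markov chain with kernels $q^\phi_{s,c_s}$.*
2. *For all $i,x,x'$, we have $\mathbb P(\tau^\psi_s(i,x)\ne\tau^\psi_s(i,x')\mid\mathcal F_{>s})\le2C\,\mathrm d_s(x,x')$.*

*Proof.* Condition on $\mathcal F_{>s}$, which determines $z=z_{s+1}$. For measurable $E\subset\mathsf Z$,
$$
\mathbb P(I_s\ne0,\ z_s\in E\mid\mathcal F_{>s})=(1-\gamma)\sum_{l=1}^m(1-t)^{l-1}\int_E\alpha^\phi_{s,c_s}(z,\cdot)\,\mathrm d\nu .
$$
The factor before the integral is $(1-\gamma)(1-p_0)/t=\sigma$. The right side therefore equals $q^\phi_{s,c_s}(z,E)-b\mu(E)$. The event $\{I_s=0\}$ thus has conditional probability $b$. It is independent of $\xi_{s,0}$, so it contributes $b\mu(E)$. This proves the first claim.

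If the two table entries differ, there is an index $l$ that is accepted for exactly one input, while all earlier indices are rejected for both. The conditional probability of this is at most
$$
\sum_{l\ge1}(1-t)^{l-1}\int\big|\alpha^\phi_{s,x}-\alpha^\phi_{s,x'}\big|(\xi_{s+1,i},\cdot)\,\mathrm d\nu\le\frac{C\,\mathrm d_s(x,x')}{t\sigma}\le2C\,\mathrm d_s(x,x').\qquad∎
$$

Now fix $k\in\{1,\dots,T\}$.

**Step 1: quantisation.** This step is the stability argument of Hashimoto-Cullen et al. (2026), applied to codewords.

Define $\widetilde F^\psi_k(x)$ like $F^\psi_k(x)$, but with each kernel $q^\phi_{s,x}$ replaced by $q^\phi_{s,\pi_sx}$. Under H3(ii), also replace the argument $x$ of the loss by $\pi_{T+k}x$.

By the lower bound in H1, each kernel contracts the oscillation of a function by a factor $1-a$. Replace the kernels one at a time. For $s\ge k$, the conditional expected loss given $z_s$ has oscillation at most $M(1-a)^{s-k}$. A signed measure of mass zero integrates a function to at most half its norm times the oscillation. Hence $|F_k^\psi-\widetilde F_k^\psi|\le\delta_k$, where
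$$
\delta_k(x)=\frac{CM}2\Big[\sum_{s=k}^T(1-a)^{s-k}\mathrm d_s(x,\pi_sx)+\mathrm d_{T+k}(x,\pi_{T+k}x)\Big].
$$
The last term is omitted under H3(i). Since $\delta_k$ does not depend on $\psi$,
$$
\mathbb E\sup_\psi(P-P_n)F^\psi_k\le2P\delta_k+\mathbb E\sup_\psi(P-P_n)\widetilde F^\psi_k.\tag{3}
$$

**Step 2: a mixture of short automata.** Let $V$ be a further independent uniform variable, and let $\omega=(\xi,U,V)$. Put $N=\min\{u\ge0:R_{k+u}=1\}$. Then $N$ is independent of $\omega$, and
$$
\mathbb E(N+1)\le1/\gamma\le4/a .
$$
On $\{N=u\}$, the state $I_k$ is obtained by starting from $0$ and applying the tables with indices $k+u-1,\dots,k$ in that order. We call these indices the *layers*. There are none if $u=0$.

Under H3(i), define the output of a final state $i$ as $o(\omega,i,x)=\ell_{\theta,k}(\xi_{k,i},x)/M$.

Under H3(ii), append a last layer with index $T+k$ and table
$$
\tau^\psi_{T+k}(i,x)=\mathbf 1\{MV\le\ell_{\theta,k}(\xi_{k,i},x)\},
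$$
and put $o(\omega,i,x)=\mathbf 1\{i=1\}$. By H3(ii), this table also satisfies Lemma 7(2), with conditioning on all variables except $V$.

In both cases there are at most $L=u+1$ layers. The output function takes values in $[0,1]$ and does not depend on $\psi$.

Set $c_{s,J}(x)=\pi_sx$ and $c_{s,j-1}(x)=c_{s,j}(x)^-$. Let $f^\psi_{u,j}(\omega,x)$ be the output when each layer $s$ reads $c_{s,j}(x)$, and let $f^\psi_{u,-1}=0$. Lemma 7(1) and telescoping give
$$
\widetilde F^\psi_k(x)=M\sum_{u}\mathbb P(N=u)\sum_{j=0}^J\mathbb E_\omega\big[f^\psi_{u,j}(\omega,x)-f^\psi_{u,j-1}(\omega,x)\big].\tag{4}
$$

**Step 3: a prior on tables.** Fix $u$ and $j$. Let $\mathcal T$ be the set of arrays with entries in $\{0,\dots,m\}$, indexed by $(s,h,i,c)$, where $s$ is a layer, $0\le h\le j$, $0\le i\le m$ and $c\in\mathcal C_{s,h}$. Let $\tau_\psi(\omega)$ be the array with entries $\tau^\psi_s(i,c)$. The increment in (4) has the form $g(\omega,\tau_\psi(\omega),x)$, with $|g|\le1$ and $g$ independent of $\psi$.

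Define $p(\tau)$ as a product over entries:

- an entry at level $0$ has weight $1/B$;
- an entry $(s,h,i,c)$ with $h\ge1$ has weight $1/(1+\varepsilon_h)$ if it equals the entry $(s,h-1,i,c^-)$, and weight $\varepsilon_h/(B(1+\varepsilon_h))$ otherwise.

Summing from the finest level to the coarsest shows that $p$ has mass at most one.

By Lemma 7(2), an entry of $\tau_\psi$ at level $h\ge1$ differs from its parent with probability at most $2\varepsilon_h$. Its expected contribution to $\log(1/p)$ is at most
$$
\varepsilon_h+2\varepsilon_h\log(B/\varepsilon_h)\le2\varepsilon_h\log(eB/\varepsilon_h).
$$
The last bound also holds for $h=0$. Level $h$ has at most $LBK_h$ entries, so
$$
\mathbb E_\omega\log\frac1{p(\tau_\psi)}\le2LB\Lambda_j.\tag{5}
$$
No independence between entries is used.

**Step 4: the second moment.** Let $j\ge1$ and fix $x$. Suppose the runs at levels $j$ and $j-1$ have different outputs. At the first layer $s$ where they separate,
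$$
\tau^\psi_s(I,c_{s,j}(x))\ne\tau^\psi_s(I,c_{s,j}(x)^-),
$$
where $I$ is the state in which the level-$j$ run enters that layer. For each fixed layer, $I$ is measurable with respect to the conditioning in Lemma 7(2). The displayed event therefore has probability at most $2\varepsilon_j$. A union bound over layers gives
$$
\mathbb E_\omega\,g(\omega,\tau_\psi,x)^2\le2L\varepsilon_j.\tag{6}
$$
This also holds for $j=0$, because $\varepsilon_0=1$.

**Step 5: conclusion.** By Proposition 1, (5) and (6),
$$
\mathbb E\sup_\psi(P-P_n)\,\mathbb E_\omega[f^\psi_{u,j}-f^\psi_{u,j-1}]\le4\sqrt2\,(u+1)\sqrt{B\varepsilon_j\Lambda_j/n}.
$$
The weights in (4) do not depend on $\psi$. Using (3), $\mathbb E(N+1)\le4/a$ and $16\sqrt2<23$, we obtain
$$
\mathbb E\sup_\psi(P-P_n)F^\psi_k\le2P\delta_k+\frac{23M}a\sqrt{\frac Bn}\sum_{j=0}^J\sqrt{\varepsilon_j\Lambda_j}.\tag{7}
$$
Average over $k$. Since $\sum_{k\le s}(1-a)^{s-k}\le1/a$, we have $2T^{-1}\sum_kP\delta_k\le CMQ/a$. This proves the bound on $\mathbb EG$.

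Changing one trajectory changes $G$ by at most $M/n$. McDiarmid's inequality gives $\mathbb P(G>\mathbb EG+y)\le e^{-2ny^2/M^2}$, and (2) follows. ∎

For the codebooks of Corollary 3, we have $2\delta_k\le2^{1-J}M/a$ for each $k$. Under H1–H4, the computation in that corollary, applied to (7), therefore also gives
$$
\mathbb E\sup_\psi(P-P_n)F^\psi_k\le\kappa\,r_d(n),\qquad1\le k\le T.\tag{8}
$$

### A.3 Proof of Proposition 4

We take $x_1,\dots,x_T$ i.i.d., and a mean-field encoder with a separate parameter at each time. Then $G$ is an average of $T$ copies of the one-step gap, so it suffices to treat $T=1$.

**The model.** Let $m\ge1$ be an integer, and let $x=(y,l)$ be uniform on $[0,1)\times\{1,\dots,m\}$. Put $\mathrm d(x,x')=2^{-h_0/d}$, where $h_0\in\{0,1,\dots,\infty\}$ is the number of initial binary digits shared by $y$ and $y'$. Dyadic intervals give H4 with $A=\max(1,2^{1/d}C)$.

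Let $\mathsf Z=\{-1,1\}^m$, let $\mu=\nu$ be uniform, and let $\ell(z,x)=M(1+z_l)/2$. Choose a finite set $\mathcal H$ of positive integers such that
$$
m\le1+h/d\quad\text{and}\quad m2^h\le n\qquad\text{for all }h\in\mathcal H.\tag{9}
$$
Set
$$
c_0=\tfrac12(1-2^{-1/d})\min(1-a,\sigma-1,C),\qquad w_h=c_02^{-h/d}.
$$
A parameter $\phi$ assigns a point $z^I\in\mathsf Z$ to every dyadic interval $I$ of length $2^{-h}$, $h\in\mathcal H$. Writing $I_h(y)$ for the interval of that length containing $y$, define
$$
q_x^\phi=\nu+\sum_{h\in\mathcal H}w_h\big(\delta_{z^{I_h(y)}}-\nu\big).
$$
By (9), $2^m\sum_hw_h\le\min(1-a,\sigma-1)$. The density of $q^\phi_x$ with respect to $\nu$ thus lies in $[a,\sigma]$, which is H1. H2 follows from
$$
\|q^\phi_x-q^\phi_{x'}\|_1\le2\sum_{h>h_0}w_h\le C\,\mathrm d(x,x').
$$

**The gap.** We have $F^\psi(x)=\frac M2+\frac M2\sum_hw_hz_l^{I_h(y)}$. All the signs $z^I_l$ can be chosen separately, so
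$$
G=\frac M2\sum_{h\in\mathcal H}w_h\sum_{|I|=2^{-h}}\ \sum_{l=1}^m\big|(P-P_n)(I\times\{l\})\big|.
$$
A cell at level $h$ has probability $p=1/(m2^h)\in[1/n,1/2]$. Its centred count $W$ has variance $v=np(1-p)\ge1/2$, and $\mathbb EW^4\le3v^2+v\le5v^2$. Hölder's inequality gives
$$
\mathbb E|W|\ge v^{3/2}(\mathbb EW^4)^{-1/2}\ge\sqrt{np/10}.
$$
Therefore
$$
\mathbb EG\ge\frac{Mc_0}{2\sqrt{10}}\sum_{h\in\mathcal H}2^{-h/d}\sqrt{\frac{m2^h}n}.\tag{10}
$$

**Choice of scales.** For large $n$, each of the following choices satisfies (9).

- If $d<2$, take $m=1$ and $\mathcal H=\{1\}$. Then (10) is of order $n^{-1/2}$.
- If $d=2$, take $m=\lfloor\frac18\log_2n\rfloor$, and let $\mathcal H$ be the set of integers in $[\frac14\log_2n,\frac12\log_2n]$. Each summand equals $\sqrt{m/n}$, so (10) is of order $n^{-1/2}\log^{3/2}n$.
- If $d>2$, take $m=\lfloor\frac1{2d}\log_2n\rfloor$ and $\mathcal H=\{\lfloor\log_2(n/m)\rfloor\}$. Then (10) is of order $(\log n/n)^{1/d}$.

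**The Euclidean case.** For integer $d\ge3$, only one level $h$ is used. Replace its intervals by $2^h$ equal cubes in $[0,1]^d$ at mutual distance at least $c_12^{-h/d}$, where $c_1$ depends only on $d$. Cut each cube into $m$ slabs of equal volume, which play the role of the label $l$. Let $x$ be uniform on the union $\mathsf X$ of the cubes.

The kernel is constant on each cube and varies by at most $2w_h$ between cubes. After decreasing $c_0$ so that $2c_0\le Cc_1$, H2 holds for the Euclidean distance. H4 holds with $A$ depending only on $C$ and $d$, and (10) is unchanged. ∎

### A.4 Proof of Proposition 5

In both models the kernel at time $s$ depends on $x$ only through $x_s$, so H2 holds with $C=2$. Note that $n2^{-u}\le1/2$.

**Part 1.** A latent state consists of a binary word of length at most $u$ and one bit. The loss is $M$ times the bit. The parameter is a sequence of sets $W_s\subset\{0,1\}^u$.

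The chain starts from $(\varnothing,0)$ at time $T+1$. At time $s$ it moves to $(\varnothing,0)$ with probability $a$, which gives the lower bound of H1. Otherwise it prefixes $x_s$ to its word and keeps the first $u$ letters. It then sets the bit to $1$ exactly when the new word has length $u$ and is not in $W_s$.

For $s\le T-u+1$, choose $W_s=\{x^i_{s:s+u-1}:i\le n\}$. A word of length $u$ at time $s$ must equal $x_{s:s+u-1}$, so the empirical risk is zero. For a new trajectory and $k\le T-u+1$, the bit equals $1$ with probability at least $(1-a)^u/2$. At least half of the indices $k$ are of this kind, so $G\ge M(1-a)^u/4$. The claim follows from $u\le\log_2n+2$.

**Part 2.** Use three states: *match*, *fail*, and an absorbing state *found*. Every kernel on three states is at most three times the uniform law.

Cut the last $nu$ times into $n$ blocks of length $u$. The parameter assigns a word to each block. The chain starts in *match*, and restarts there on entering each block unless it is in *found*. It moves to *fail* at the first letter that disagrees with the block's word. It moves to *found* if the whole block agrees. At times $k\le T-nu$ the state does not change. The loss is $M\,\mathbf 1\{k\le T-nu,\ z_k\ne\textit{found}\}$.

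Assign to block $i$ the restriction of $x^i$ to that block. Every training trajectory reaches *found*, whereas a new one does so with probability at most $n2^{-u}\le1/2$. Since $T-nu\ge T/2$, we get $G\ge M/4$. ∎

### A.5 Proof of Proposition 6

We use blocking, as in Yu (1994). Consider the model of length $w$ with kernels $q^\phi_{y_s}$, started from a fixed latent point at time $w+1$. Let $\bar F^\psi(y_{1:w})$ be its expected loss at time $1$. This model satisfies H1–H4 with the same constants, so (8) applies to $\bar F^\psi$. By contraction of oscillations,
$$
|F_k^\psi(x)-\bar F^\psi(x_{k:k+w-1})|\le M(1-a)^w,\qquad k\le T-w.\tag{11}
$$

Split $\{1,\dots,2wN_w\}$ into its $2w$ residue classes modulo $2w$. Each class provides $nN_w$ identically distributed windows of length $w$. Within a trajectory, consecutive windows of a class are separated by $w$ time steps.

Berbee's lemma (Berbee, 1979) states that a random variable can be coupled with a copy that is independent of a given second variable, with probability of disagreement equal to their $\beta$-coefficient. Applied successively, it produces $nN_w$ i.i.d. windows, each of which differs from the original with probability at most $\beta(w)$.

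By (8) and (11), the expected supremum of the gap averaged over one class is thus at most
$$
\kappa\,r_d(nN_w)+M\beta(w)+2M(1-a)^w .
$$

Fewer than $3w$ indices remain. By (8), their total contribution to $\mathbb EG$ is at most
$$
\frac{3w}T\kappa\,r_d(n)\le\frac{3}{2N_w}\kappa\,r_d(n)\le\frac32\kappa\,r_d(nN_w),
$$
where the last step uses that $n\mapsto n\,r_d(n)$ is nondecreasing. Adding the two contributions completes the proof. ∎
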